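\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Correlation Length of Residual Networks with LayerNorm\\
using One Tangent Vector: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian of a wide random network typically grows or decays exponentially with depth, on a scale called the correlation length. Doshi, He and Gromov found this length for fully connected networks with LayerNorm and residual connections, and concluded that skip connections of strength one make every initialization critical. We give a short, self-contained proof of their theorem. We replace the Jacobian by one tangent vector, which travels forward with the preactivations. Each layer adds Gaussian noise with a $2\times2$ covariance to this pair, and a single induction using the law of large numbers identifies that covariance. No Gaussian process theorem, integration by parts or gradient independence assumption is needed. The proof covers the exact LayerNorm and every Lipschitz activation, with the widths sent to infinity sequentially or together.
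\end{abstract}

\section{Introduction}

A deep network is hard to train when its gradients explode or vanish at initialization. At infinite width the rate at which they do so can be computed, and the initializations for which it is zero are called critical \cite{poole,schoenholz}. Criticality usually requires tuning. Doshi, He and Gromov \cite{dhg} showed that LayerNorm \cite{ba}, combined with residual connections \cite{he}, can make the tuning unnecessary.

To describe their setting, write $\av a=\frac1N\sum_i a_i$ and $\|a\|^2=\av{a^2}$ for $a\in\mathbb R^N$. Products and functions of vectors are taken coordinatewise. For a fixed input $x\in\mathbb R^{N_0}$, the preactivations $h^l\in\mathbb R^{N_l}$ are $h^1=w^1x+b^1$ and
\begin{equation}\label{eq:net}
h^{l+1}_i=\sum_{j=1}^{N_l}w^{l+1}_{ij}\phi(\tilde h^l_j)+b^{l+1}_i+\mu h^l_i\,,
\qquad
\tilde h^l=\frac{h^l-\av{h^l}}{s_l}\,,
\qquad
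s_l=\|h^l-\av{h^l}\|\,.
\end{equation}
The parameters $w^{l+1}_{ij}\sim\mathcal N(0,\sigma_w^2/N_l)$ and $b^{l+1}_i\sim\mathcal N(0,\sigma_b^2)$ are independent, and $\theta$ denotes all of them. The residual strength satisfies $|\mu|\le1$. For $\mu\ne0$, Eq.~\eqref{eq:net} makes sense when $N_1\ge N_2\ge\cdots$, which we then assume. The activation $\phi$ is $\Lambda$-Lipschitz. Derivatives are computed by the chain rule, with $\phi'=0$ on the null set where $\phi$ is not differentiable. If $s_l=0$, we set $\tilde h^l$ and its derivative to zero.

\subsection{Results}

The answer depends on three constants. With $Z\sim\mathcal N(0,1)$, let
\[
A=\sigma_w^2\,\E[\phi'(Z)^2]\,,\qquad
B=\sigma_w^2\,\E[\phi(Z)^2]+\sigma_b^2\,,\qquad
\K^1=\sigma_w^2\|x\|^2+\sigma_b^2\,.
\]
We assume $B>0$ and $\K^1>0$, so that $A/B$ and the first LayerNorm are defined.

By the \emph{infinite width limit} we mean that $N_1,\dots,N_l$ tend to infinity at arbitrary relative rates. This includes equal widths. It also includes the sequential limit of \cite{dhg}, where $N_1\to\infty$ first, then $N_2$, and so on, because the iterated upper and lower limits both equal the joint limit.

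\begin{definition}[Following \cite{dhg}]
The partial Jacobian norm from layer $l_0$ to layer $l$ is
\[
F^{l_0,l}=\frac1{N_l}\sum_{j=1}^{N_l}\sum_{i=1}^{N_{l_0}}\left(\frac{\partial h^l_j}{\partial h^{l_0}_i}\right)^2 ,
\]
and $\E F^{l_0,l}$ is the averaged partial Jacobian norm (APJN). We denote the deterministic infinite width limit of $F^{l_0,l}$ by $\J^{l_0,l}$. The correlation length $\xi\in[0,\infty]$ is defined by
$\xi^{-1}=\left|\lim_{l\to\infty}l^{-1}\log\J^{l_0,l}\right|$.
\end{definition}

\begin{theorem}[Main result; {\cite[Theorem 1.3]{dhg}}]\label{thm:main}
Let $\phi$ be Lipschitz and $1\le l_0\le l$. In the infinite width limit, $F^{l_0,l}$ converges in probability to
\begin{equation}\label{eq:rec}
\J^{l_0,l}=\prod_{k=l_0}^{l-1}\chi_\J^k\,,\qquad\text{where}\qquad
\chi_\J^k=\mu^2+\frac A{\K^k}\,,\qquad
\K^{k+1}=\mu^2\K^k+B\,.
\end{equation}
The correlation length is
\begin{equation}\label{eq:xi}
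\xi=\frac1{\left|\log\left[(1-\mu^2)\frac AB+\mu^2\right]\right|}\,.
\end{equation}
For $\mu=1$ and every initialization, $\xi=\infty$ and $\J^{l_0,l}\sim c_{l_0}\,l^{A/B}$ with $c_{l_0}>0$.
\end{theorem}

\begin{remark}\label{rem:mean}
In \cite[Remark 2.3]{dhg}, infinite width quantities are identified with their averages over $\theta$. We also prove that $\E F^{l_0,l}\to\J^{l_0,l}$ whenever $\mu\ne0$ or $\sigma_b>0$. For $\mu=\sigma_b=0$ the finite network can be undefined: with $\phi(t)=\max(t-2,0)$, LayerNorm receives $h^2=0$ with positive probability. In this case the average converges once an event of vanishing probability is excluded (Lemma~\ref{lem:mean}). For ReLU, GELU, erf and tanh nothing needs to be excluded (Remark~\ref{rem:corner}).
\end{remark}

The Jacobian with respect to the input, $l_0=0$, has the same correlation length (Appendix~\ref{app:input}).

\subsection{Related Work}

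Theorem~\ref{thm:main} is due to Doshi, He and Gromov \cite{dhg}. Their derivation takes the Gaussian process limit \cite{neal,lee} as an input and replaces the derivative of LayerNorm by a scalar. Its central step factors the expectation of $\phi'(\tilde h^l_k)^2$ times the squared $k$-th row of the Jacobian. For plain networks they obtain this from Gaussian integration by parts and the asymptotic independence of consecutive layers, and they reuse it for \eqref{eq:net}. Completing that argument takes more work, since integration by parts produces derivatives that a Lipschitz $\phi$ need not have, and consecutive layers are correlated when $\mu\ne0$. Here one induction replaces the Gaussian process limit, the factorization and the two separate recurrence computations.

The standard rigorous route to such recurrences is Yang's theory of tensor programs \cite{tp1,tp2}. It covers far more architectures, but rests on a master theorem with a long proof, and it imposes further conditions on nonlinearities that involve LayerNorm. Kim and Yang \cite{kim} use it to obtain the joint Gaussian limit of a plain network and its input Jacobian, for smooth $\phi$. Hanin \cite{hanin} proves the Gaussian process limit of plain networks directly, by induction on conditional covariances.

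Our ingredients have all appeared before. Poole et al.\ \cite{poole} and Labatie \cite{labatie} propagate a perturbation along with the signal, and the latter finds power laws for residual networks with BatchNorm. Closest in method are Marion et al.\ \cite{marion}, who differentiate forward along a Gaussian direction to avoid the dependencies of backpropagation, and so bound the gradients of scaled residual networks. Computing a Frobenius norm from a random direction is Hutchinson's estimator \cite{hutchinson}, which \cite{dhg} use in their experiments. Coupling a finite network to its limit through common Gaussian noise appears in \cite{basteri,agazzi}. The derivative of LayerNorm is analyzed in \cite{xu}. Our contribution is to combine these ideas into a short and complete proof under the Lipschitz hypothesis alone.

\section{Recurrence Relations}

We now derive \eqref{eq:rec}. The first step rewrites the finite network exactly, and the second takes the limit. Two technical lemmas are proved in Appendix~\ref{app:tec}.

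\begin{definition}[Tangent vector]
Let $v^{l_0}\in\mathbb R^{N_{l_0}}$ be a standard Gaussian vector independent of $\theta$. For $l\ge l_0$, let $v^l$ be the derivative of $h^l$ with respect to $h^{l_0}$ in the direction $v^{l_0}$. For $l<l_0$, put $v^l=0$ and $\J^{l_0,l}=0$.
\end{definition}

Averaging over the direction gives
\begin{equation}\label{eq:probe}
F^{l_0,l}=\E\left[\|v^l\|^2\,\middle|\,\theta\right].
\end{equation}
Differentiating \eqref{eq:net} gives, for $l\ge l_0$,
\begin{equation}\label{eq:tangent}
v^{l+1}_i=\sum_{j=1}^{N_l}w^{l+1}_{ij}\phi'(\tilde h^l_j)\tilde v^l_j+\mu v^l_i\,,
\qquad
\tilde v^l=\frac{v^l-\av{v^l}-\av{v^l\tilde h^l}\,\tilde h^l}{s_l}\,.
\end{equation}
The numerator of $\tilde v^l$ is the orthogonal projection of $v^l$ away from the constant vector and $\tilde h^l$.

In \eqref{eq:net} and \eqref{eq:tangent}, the weights $w^{l+1}$ act on two vectors that are independent of them,
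\[
p=\phi(\tilde h^l)\,,\qquad q=\phi'(\tilde h^l)\,\tilde v^l\,.
\]
Regard $v^{l_0}$ as drawn together with layer $l_0$. Given the first $l$ layers, the increments $(h^{l+1}_i-\mu h^l_i,\ v^{l+1}_i-\mu v^l_i)$ are then i.i.d.\ centered Gaussian pairs with covariance
\begin{equation}\label{eq:sigma}
\Sigma^{l+1}=\sigma_w^2\begin{pmatrix}\av{p^2}&\av{pq}\\ \av{pq}&\av{q^2}\end{pmatrix}+\diag(\sigma_b^2,\ \delta_{l+1,l_0})\,.
\end{equation}
The first layer has covariance $\Sigma^1=\diag(\K^1,\delta_{1,l_0})$. Hence the sequence $(h^l,v^l)_{l\ge1}$ can be generated, with its exact joint law, from independent standard Gaussian vectors $g^k,\hat g^k\in\mathbb R^{N_k}$:
\begin{equation}\label{eq:rep}
h^l_i=\sum_{k\le l}\mu^{l-k}\alpha_k\,g^k_i\,,\qquad
v^l_i=\sum_{k\le l}\mu^{l-k}\left(\beta_k\,g^k_i+\gamma_k\,\hat g^k_i\right).
\end{equation}
Here $\mu^0=1$, and the Cholesky coefficients
\[
\alpha_k=\sqrt{\Sigma^k_{11}}\,,\qquad
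\beta_k=\Sigma^k_{12}/\alpha_k\quad(\text{zero if }\alpha_k=0)\,,\qquad
\gamma_k=\sqrt{\Sigma^k_{22}-\beta_k^2}
\]
depend only on the layers before $k$. We work with this representation.

Limits of random quantities are in probability unless stated otherwise, and $a\simeq a'$ means $\|a-a'\|\to0$. Among vectors whose norms are bounded in probability, the Cauchy--Schwarz inequality allows us to replace $a$ by $a'$ when computing the limit of an average $\av{ab}$. A Lipschitz function preserves $\simeq$. The next lemma lets us treat $\phi'$, which is only bounded and measurable, in the same way.

\begin{lemma}\label{lem:rough}
Suppose that $\tilde h^l\simeq y$ for a standard Gaussian vector $y$, and that $\alpha_l/s_l$ tends to a positive constant. Then $\phi'(\tilde h^l)z\simeq\phi'(y)z$ for any vector $z$ whose coordinates have uniformly bounded fourth moments.
\end{lemma}

\begin{theorem}\label{thm:rec}
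Define $\K^l$ and $\J^{l_0,l}$ by \eqref{eq:rec}. In the infinite width limit, for every $l\ge1$,
\[
s_l^2\to\K^l\,,\qquad
\|v^l\|^2\to\J^{l_0,l}\,,\qquad
\Sigma^{l+1}\to\diag\left(B,\ \frac A{\K^l}\J^{l_0,l}+\delta_{l+1,l_0}\right).
\]
\end{theorem}

\begin{proof}
By induction, assume that $\Sigma^2,\dots,\Sigma^l$ have the stated limits. Like $\Sigma^1$, these limits are diagonal with a positive first entry. So for $k\le l$ the coefficients $\alpha_k,\gamma_k$ tend to constants, and $\beta_k\to0$. Replacing the coefficients in \eqref{eq:rep} by their limits gives
\[
h^l\simeq\sqrt{\K^l}\,y\,,\qquad v^l\simeq z\,,
\]
where $y$ is a fixed linear combination of the $g^k$, and $z$ is a fixed linear combination of the $\hat g^k$. Thus $y$ and $z$ are \emph{independent}. Adding up the variances with \eqref{eq:rec} shows that their coordinates are i.i.d.\ $\mathcal N(0,1)$ and $\mathcal N(0,\J^{l_0,l})$, respectively.

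By the law of large numbers, $\av{h^l}$, $\av{v^l}$ and $\av{h^lv^l}$ tend to zero, while $s_l^2\to\K^l$ and $\|v^l\|^2\to\J^{l_0,l}$. Therefore $\tilde h^l\simeq y$ and $\tilde v^l\simeq z/\sqrt{\K^l}$. The Lipschitz bound on $\phi$ and Lemma~\ref{lem:rough} now give
\[
p\simeq\phi(y)\,,\qquad q\simeq\phi'(y)\,z/\sqrt{\K^l}\,.
\]
Since $z$ is centered and independent of $y$, the law of large numbers yields
\[
\sigma_w^2\av{p^2}+\sigma_b^2\to B\,,\qquad
\av{pq}\to0\,,\qquad
\sigma_w^2\av{q^2}\to\frac A{\K^l}\J^{l_0,l}\,.
\]
By \eqref{eq:sigma}, this is the stated limit of $\Sigma^{l+1}$.
\end{proof}

\begin{remark}
In \cite{dhg}, $A$ and $B$ are written with $\tilde h^{L-2}_k$ in place of $Z$, where $L$ is the depth. The two forms agree at infinite width. Indeed, $\phi(\tilde h^l)\simeq\phi(y)$ and $\phi'(\tilde h^l)\simeq\phi'(y)$, and the norms of the left sides never exceed $|\phi(0)|+\Lambda$, so their mean squares converge in expectation.
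\end{remark}

To return from $\|v^l\|^2$ to $F^{l_0,l}$ through \eqref{eq:probe}, we only need uniform integrability.

\begin{lemma}\label{lem:mean}
Let $\Omega=\{s_k\ge\varepsilon\text{ for all }k<l\}$, where $0<\varepsilon<\min_{k<l}\sqrt{\K^k}$. Then $\Prob(\Omega)\to1$ and $\mathbf 1_\Omega F^{l_0,l}\to\J^{l_0,l}$ in $L^1$. If $\mu\ne0$ or $\sigma_b>0$, the factor $\mathbf 1_\Omega$ can be dropped.
\end{lemma}

In particular, $F^{l_0,l}\to\J^{l_0,l}$ in probability in all cases, which is the first assertion of Theorem~\ref{thm:main}.

\section{Correlation Length}

It remains to solve the linear recurrence $\K^{l+1}=\mu^2\K^l+B$.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
For $\mu^2<1$, the kernel $\K^l$ converges geometrically to $B/(1-\mu^2)$. Hence $\chi^l_\J$ converges geometrically to
\[
\chi^\star_\J=(1-\mu^2)\frac AB+\mu^2\,.
\]
If $\chi^\star_\J>0$, all the factors in \eqref{eq:rec} are positive and $\J^{l_0,l}\sim c_{l_0}(\chi^\star_\J)^l$ with $c_{l_0}>0$, which gives \eqref{eq:xi}. If $\chi^\star_\J=0$, then $A=\mu=0$, the product vanishes for $l>l_0$, and both sides of \eqref{eq:xi} are zero.

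For $\mu^2=1$ we have $\K^l=\K^1+(l-1)B$, so $\log\chi^l_\J=\frac A{Bl}+O(l^{-2})$. Summing over the layers gives $\J^{l_0,l}\sim c_{l_0}\,l^{A/B}$, and both sides of \eqref{eq:xi} are infinite.
\end{proof}

\begin{remark}
In the notation $\J^{l_0,l}\approx l^{-\zeta}$ of \cite{dhg}, the critical exponent at $\mu=1$ is $\zeta=-A/B$. The restriction $|\mu|\le1$, implicit in \cite{dhg}, is needed. For $|\mu|>1$ the recurrence \eqref{eq:rec} gives $\K^l\to\infty$ and $\chi^l_\J\to\mu^2$.
\end{remark}

\section{Conclusions}

The correlation length of a residual network with LayerNorm can be read off from two vectors, the preactivation and one tangent. Their increments are conditionally Gaussian at every width. In the limit the two increments are uncorrelated, so the two vectors are built from independent noise. This accounts for the factorization of the APJN, even though the skip connections correlate different layers.

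\section{Limitations and Future Works}

As in \cite{dhg}, the width tends to infinity before the depth, and we give no rate of convergence. The representation \eqref{eq:rep} needs Gaussian weights that are independent across layers. Since it is exact at finite width, it may also be useful when the depth is comparable to the width.

\begin{thebibliography}{99}\small

\bibitem{agazzi} A.~Agazzi, E.~Mosig Garc\'ia and D.~Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290, 2026.

\bibitem{ba} J.~L.~Ba, J.~R.~Kiros and G.~E.~Hinton. Layer normalization. arXiv:1607.06450, 2016.

\bibitem{basteri} A.~Basteri and D.~Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. arXiv:2203.07379, 2022.

\bibitem{dhg} D.~Doshi, T.~He and A.~Gromov. Critical initialization of wide and deep neural networks using partial Jacobians: general theory and applications. \emph{NeurIPS}, 2023. arXiv:2111.12143.

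\bibitem{hanin} B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.

\bibitem{he} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.

\bibitem{hutchinson} M.~F.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Communications in Statistics: Simulation and Computation} 18, 1989.

\bibitem{kim} T.~Kim and H.~Yang. An infinite-width analysis on the Jacobian-regularised training of a neural network. \emph{ICML}, 2024. arXiv:2312.03386.

\bibitem{labatie} A.~Labatie. Characterizing well-behaved vs.\ pathological deep neural networks. \emph{ICML}, 2019. arXiv:1811.03087.

\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S.~Schoenholz, J.~Pennington and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

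\bibitem{marion} P.~Marion, A.~Fermanian, G.~Biau and J.-P.~Vert. Scaling ResNets in the large-depth regime. \emph{Journal of Machine Learning Research} 26, 2025. arXiv:2206.06929.

\bibitem{neal} R.~M.~Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.

\bibitem{schoenholz} S.~S.~Schoenholz, J.~Gilmer, S.~Ganguli and J.~Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.

\bibitem{xu} J.~Xu, X.~Sun, Z.~Zhang, G.~Zhao and J.~Lin. Understanding and improving layer normalization. \emph{NeurIPS}, 2019.

\bibitem{tp1} G.~Yang. Tensor programs I: wide feedforward or recurrent neural networks of any architecture are Gaussian processes. arXiv:1910.12478, 2019.

\bibitem{tp2} G.~Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

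\end{thebibliography}

\appendix

\section{Technical Details}\label{app:tec}

\subsection{Lipschitz Activation Functions}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Pick $i\in\{1,\dots,N_l\}$ uniformly and independently of everything else. Then $\tilde h^l_i-y_i\to0$ by Markov's inequality. It suffices to show that $\Delta=\phi'(\tilde h^l_i)-\phi'(y_i)\to0$, because $|\Delta|\le2\Lambda$ and
\[
\E\|\phi'(\tilde h^l)z-\phi'(y)z\|^2=\E[\Delta^2z_i^2]\le\left(\E[\Delta^4]\,\E[z_i^4]\right)^{1/2}.
\]
By Lusin's theorem, $\phi'$ agrees with a continuous function $\psi$ outside an open set $S\subset\mathbb R$ of arbitrarily small Lebesgue measure $|S|$. Since $y_i$ is standard Gaussian, $\psi(\tilde h^l_i)-\psi(y_i)\to0$ and $\Prob(y_i\in S)\le|S|$. It remains to bound $\Prob(\tilde h^l_i\in S)$.

Condition on $i$ and on all the Gaussians in \eqref{eq:rep} except $t=g^l_i$. By the formula for $\tilde v^l$ in \eqref{eq:tangent}, the derivative of $\tilde h^l_i$ in $t$ is
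\[
D=\frac{\alpha_l}{s_l}\left(1-\frac{1+(\tilde h^l_i)^2}{N_l}\right)\qquad(D=0\text{ if }s_l=0)\,.
\]
The bracket is a diagonal entry of an orthogonal projection, so $D\ge0$ and $\tilde h^l_i$ is nondecreasing in $t$. The density of $t$ is less than $1$, so a change of variables gives $\E[D\,\mathbf 1_S(\tilde h^l_i)]\le|S|$. By hypothesis, $D$ tends to a constant $d>0$. Thus
\[
\Prob(\tilde h^l_i\in S)\le\Prob(D<d/2)+2|S|/d=o(1)+2|S|/d\,.
\]
For every $\eta>0$ we get $\limsup\Prob(|\Delta|>\eta)\le(1+2/d)|S|$, and $|S|$ is arbitrarily small.
\end{proof}

\subsection{Averages over Initializations}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Theorem~\ref{thm:rec} gives $\Prob(\Omega)\to1$. From \eqref{eq:rep}, \eqref{eq:sigma} and $\|\tilde v^k\|\le\|v^k\|/s_k$ we have
\[
\|v^m\|\le\sum_{k\le m}\rho_{k,m}\sqrt{\Sigma^k_{22}}\,,\qquad
\sqrt{\Sigma^{k+1}_{22}}\le1+\sigma_w\Lambda\frac{\|v^k\|}{s_k}\,,
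\]
where $\rho_{k,m}^2=N_m^{-1}\sum_{i\le N_m}[(g^k_i)^2+(\hat g^k_i)^2]$. So $\|v^l\|$ is at most a fixed polynomial in the $\rho_{k,m}$ and $1/s_1,\dots,1/s_{l-1}$. By Jensen's inequality, every moment of $\rho_{k,m}$ is bounded uniformly in the widths. Hence $\mathbf 1_\Omega\|v^l\|^2$ is bounded in $L^2$. It converges to $\J^{l_0,l}$ in probability, and therefore in $L^1$. This statement depends only on the law of $(h^k,v^k)_{k\le l}$, so it holds in the original network. There $\Omega$ is determined by $\theta$, and conditioning on $\theta$ as in \eqref{eq:probe} preserves $L^1$ convergence.

To drop $\mathbf 1_\Omega$, it suffices by H\"older's inequality to bound each moment of $1/s_m$ at large widths. Take $k=1$ if $\mu\ne0$, and otherwise take $k=m$. Since $\alpha_1^2=\K^1$ and $\alpha_m\ge\sigma_b$, in either case $|\mu^{m-k}\alpha_k|\ge c$ for a constant $c>0$. Truncate $g^1,\dots,g^m$ to $N_m$ coordinates, and let $\Pi$ project orthogonally away from the constant vector and all of these except $g^k$. (For $\mu=0$, project away from the constant vector only.) By \eqref{eq:rep},
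\[
s_m\ge\|\Pi h^m\|\ge c\,\|\Pi g^k\|\,.
\]
As $g^k$ is independent of $\Pi$, the variable $X=N_m\|\Pi g^k\|^2$ is chi-squared with $n\ge N_m-m$ degrees of freedom. For each integer $r\ge1$ and $n>2r$,
\[
\E[(N_m/X)^r]=\frac{N_m^r}{(n-2)(n-4)\cdots(n-2r)}\,,
\]
which stays bounded as $N_m\to\infty$.
\end{proof}

\begin{remark}\label{rem:corner}
For $\mu=\sigma_b=0$, the factor $\mathbf 1_\Omega$ can still be dropped if $|\phi(t)|\ge c\min(t,1)$ for some $c>0$ and all $t\ge0$. This holds for ReLU, GELU, erf and tanh. Now $h^m=\alpha_mg^m$, so by the argument above it suffices to bound the negative moments of $\alpha_{m+1}=\sigma_w\|\phi(\tilde h^m)\|$.

Write $N=N_m$. Every point of the sphere $\{\av a=0,\ \|a\|=1\}$ has $\max a\ge N^{-1/2}$, because $\av{(\max a-a)(a+\sqrt N)}\ge0$. By induction, $\alpha_m>0$, the vector $\tilde h^m$ is uniform on this sphere, and $\alpha_{m+1}\ge c\sigma_w/N$. L\'evy's inequality \cite{ledoux} states that a $1$-Lipschitz function on the $n$-dimensional unit sphere differs from its median by more than $t$ with probability at most $2e^{-(n-1)t^2/2}$. The function $\alpha_{m+1}$ of $\tilde h^m$ is $\sigma_w\Lambda$-Lipschitz, and its median tends to $\sqrt B$. Hence, for some $c'>0$ and all large $N$,
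\[
\E[\alpha_{m+1}^{-r}]\le(2/\sqrt B)^r+2\left(\frac N{c\sigma_w}\right)^re^{-c'N}=O(1)\,.
\]
\end{remark}

\section{Jacobian with respect to the Input}\label{app:input}

For $l_0=0$ the dimension $N_0$ stays finite. Let $v^l=\partial h^l/\partial x_j$, so that $F^{0,l}$ is the sum of $\|v^l\|^2$ over the $N_0$ choices of $j$. The representation \eqref{eq:rep} holds with the deterministic initial covariance
\[
\Sigma^1=\begin{pmatrix}\K^1&C_1\\ C_1&Q_1\end{pmatrix},\qquad
C_1=\frac{\sigma_w^2x_j}{N_0}\,,\qquad Q_1=\frac{\sigma_w^2}{N_0}\,.
\]
One line changes in the proof of Theorem~\ref{thm:rec}. Replacing the coefficients by their limits now gives Gaussian pairs with variances $\K^l,Q_l$ and covariance $C_l$. Thus $v^l\simeq(C_l/\sqrt{\K^l})\,y+z$, where $z$ is independent of $y$ and has variance $U_l=Q_l-C_l^2/\K^l$. The projection in \eqref{eq:tangent} removes the multiple of $y$, so $\tilde v^l\simeq z/\sqrt{\K^l}$ as before. Hence $\|v^l\|^2\to Q_l$ and $\Sigma^{l+1}\to\diag(B,AU_l/\K^l)$. The moment bounds of Appendix~\ref{app:tec} apply as they stand.

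It follows that $C_{l+1}=\mu^2C_l$ and
\[
Q_{l+1}=\mu^2Q_l+\frac{AU_l}{\K^l}\le\chi^l_\J Q_l\,,\qquad
U_{l+1}=\chi^l_\J U_l+\frac{\mu^2BC_l^2}{\K^l\K^{l+1}}\ge\chi^l_\J U_l\,.
\]
Since $U_l\le Q_l$, summing over $j$ gives, for $l\ge2$,
\[
\Big(\sum_jU_2\Big)\J^{2,l}\le\J^{0,l}\le\Big(\sum_jQ_2\Big)\J^{2,l}\,.
\]
If $A=\mu=0$, both Jacobian norms vanish for $l>2$. Otherwise $\chi^1_\J>0$, and we check that the lower constant is positive. For $\sigma_w>0$,
\[
\sum_jU_1=\sigma_w^2\left(1-\frac{\sigma_w^2\|x\|^2}{N_0\K^1}\right)>0
\]
unless $N_0=1$ and $\sigma_b=0$. In that case $C_1\ne0$, so $U_2>0$ if $\mu\ne0$. Thus $\J^{0,l}$ has the correlation length \eqref{eq:xi}, and the exponent $A/B$ at $\mu=1$. The only exceptions are $\sigma_w=0$, and $N_0=1$ with $\mu=\sigma_b=0$. In both, the network is locally constant in $x$.

\end{document}
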